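\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathcal{H}}

\begin{document}

\title{The threshold of local algorithms for independent sets\\ on regular trees of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the supremum of the densities of independent sets produced by local algorithms (factors of i.i.d.) on the $k$-regular tree, and hence on random $k$-regular graphs, is
\[
\frac{\ln k+\ln\ln k+1+o(1)}{k}\qquad\text{as }k\to\infty .
\]
This is the density of the hardcore model at fugacity $(e+o(1))\ln^2k$, the point above which Brightwell and Winkler proved reconstruction. The leading term is due to Rahman and Vir\'ag. For the lower bound we prove non-reconstruction for a model whose configurations are whole histories of a changing independent set. For the upper bound we show that a better algorithm would produce histories that do not exist in a random graph.
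\end{abstract}

\section{Introduction}

A random $k$-regular graph has independent sets of density $(2+o(1))\ln k/k$~\cite{FL}, and no efficient algorithm is known to reach more than about half of this. Statistical physics connects the gap with a clustering transition, located by the reconstruction problem on the tree~\cite{KMRSZ}. For the hardcore model with fugacity $\lambda$, Brightwell and Winkler~\cite{BW} proved reconstruction for $\lambda>(e+o(1))\ln^2k$. Bhatnagar, Sly and Tetali~\cite{BST} proved non-reconstruction for $\lambda$ smaller than this by a factor of order $\ln\ln k$. The density $\alpha_R$ at the reconstruction threshold therefore satisfies
\begin{equation}\label{e:R}
\ln k+\ln\ln k-\ln\ln\ln k-O(1)\le k\alpha_R\le \ln k+\ln\ln k+1+o(1).
\end{equation}
It was noted in~\cite{BST} that the leading term agrees with the performance of known algorithms, so that a finer analysis should bear on the search problem.

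For local algorithms one can ask exactly how far this agreement goes. Let $\alpha_{\rm loc}(k)$ be the supremum of the densities they achieve. We show that it is given by the right side of (\ref{e:R}), including the constant.

\begin{maintheorem}\label{t:main}
As $k\to\infty$,
\[
\alpha_{\rm loc}(k)=\frac{\ln k+\ln\ln k+1+o(1)}{k}.
\]
\end{maintheorem}

In particular, for every $\eps>0$ and all large $k$, an algorithm with a bounded number of rounds finds independent sets of density $(\ln k+\ln\ln k+1-\eps)/k$ in random $k$-regular graphs, and in all $k$-regular graphs of sufficiently large girth. The proof gives no explicit bound on the number of rounds. The upper bound is a statement about local algorithms only.

\subsection{Local Algorithms}

Give the vertices of the $k$-regular tree independent uniform labels. A \emph{factor} is a process obtained from the labels by a measurable rule which commutes with the automorphisms of the tree. The density of a factor set is the probability that it contains the root $\rho$, and $\alpha_{\rm loc}(k)$ is the supremum of the densities of factor independent sets. Every factor can be approximated by rules of finite radius, and these can be run on any graph with few short cycles~\cite{RV}.

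\subsection{The reconstruction problem}

Colour the edges of the tree properly with $1,\dots,k$. Let $\mu$ be a positive probability measure on a finite set $\Omega$. For each colour $j$ let $K_j>0$ be a symmetric function on $\Omega^2$ with $\sum_yK_j(x,y)\mu(y)=1$. These define a Markov chain on the tree, in which the root has law $\mu$ and an edge of colour $j$ has transition matrix $K_j(x,y)\mu(y)$. The chain has \emph{non-reconstruction} if the root is asymptotically independent of the spins at distance $r$ as $r\to\infty$. Equivalently, its tail $\sigma$-field is trivial. On the coloured tree, factors need only commute with colour-preserving automorphisms. Our algorithm is obtained from the following tool.

\begin{maintheorem}\label{t:factor}
A chain of this form with non-reconstruction is a weak limit of factors on the coloured tree.
\end{maintheorem}

\subsection{Related Work}

The greedy algorithm reaches density $(\ln k+o(1))/k$~\cite{LW}. Gamarnik and Sudan~\cite{GS} showed that local algorithms are suboptimal, and Rahman and Vir\'ag~\cite{RV} proved that $\alpha_{\rm loc}=(1+o(1))\ln k/k$. Wein~\cite{Wein} proved the same bound for low-degree polynomials on Erd\H os--R\'enyi graphs.

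Galanis and Zhang~\cite{GZ} and Galanis, \v Stefankovi\v c and Zhang~\cite{GSZ} recently gave polynomial time samplers for the hardcore model on random regular graphs throughout the non-reconstruction regime. These reach densities up to $\alpha_R$. The second paper treats general spin systems under additional first moment conditions, and Theorem~\ref{t:factor} is a counterpart of it for local statistics. Nam, Sly and Zhang~\cite{NSZ} showed that the Ising model is a factor in part of its non-reconstruction regime.

\subsubsection*{Reconstruction and freezing}

For colourings, the constant $1$ in the analogous expansion is the freezing threshold. Sly and Zhang~\cite{SZ} showed that reconstruction begins strictly earlier, and Budzynski and Semerjian~\cite{BS} estimated its constant non-rigorously as $0.871$. If the hardcore model behaves in the same way, Theorem~\ref{t:main} puts the barrier for local algorithms strictly above the reconstruction threshold. We prove nothing new about $\alpha_R$ itself.

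\subsubsection*{Outline of the proof}

Both bounds come from one count. Suppose that an independent set of density $(\ln k+\ln\ln k+\gamma)/k$ changes by successive swaps, each inserting a vertex and removing its only occupied neighbour. If we disregard the order of the swaps, long histories of this kind have entropy $1-\gamma$ per swap.

For $\gamma<1$ we build a Markov chain whose spins record such a history. Its hidden time coordinate allows a shift argument, of the kind used for threshold saturation in spatially coupled codes~\cite{KRU,YJNP}, and this proves non-reconstruction. We then apply Theorem~\ref{t:factor}. Its proof uses Bowen's entropy count~\cite{Bowen} and the free energy argument of Holley~\cite{Holley}, which Shriver~\cite{Shriver} adapted to trees.

For $\gamma>1$ we run an almost optimal algorithm on many correlated inputs, as in~\cite{GS,RV}. Each run is tuned to contribute a prescribed amount of new vertices, as in~\cite{Wein}, and the runs are arranged in a hierarchy, as in~\cite{HS}. The main difficulty is that runs may revisit old vertices. We show that revisits impose enough extra constraints to pay for their entropy.

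The next three sections have separate notation.

\section{Proof of Theorem~\ref{t:factor}}

Let $\mathcal L$ be the weak closure of the finite radius factors. It is closed under taking further factors, which may use fresh labels. The \emph{profile} $\nu$ of an invariant process consists of its vertex marginal $\nu_0$ and its edge marginals $\nu_1,\dots,\nu_k$. Let $P_\nu$ be the Markov chain with profile $\nu$, and put
\[
F(\nu)=H(\nu_0)-\tfrac12\textstyle\sum_jI(\nu_j),
\]
where $H$ is entropy and $I$ is mutual information.

Let $G_n$ be the union of $k$ independent uniform perfect matchings on $n$ vertices. A finite radius rule produces a configuration $\sigma$ on $G_n$. Let $h$ be the limit of $H(\sigma\mid G_n)/n$ along a fixed ultrafilter. Let $\mathcal K$ be the closure of the set of pairs (law on the tree, $h$) so obtained. It is compact.

\begin{lemma}\label{l:count}
If $(P,h)\in\mathcal K$ has profile $\nu$ then $0\le h\le F(\nu)$, and $h=F(\nu)$ only if $P=P_\nu$.
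\end{lemma}

\begin{proof}
The expected number of configurations on $G_n$ with empirical profile $\nu$ is $\exp(nF(\nu)+O(\ln n))$. In a uniform pair (graph, configuration) with this profile, the statistics of any fixed radius are close to those of $P_\nu$, except with probability exponentially small in $n$. This follows from Azuma's inequality, uniformly in $\nu$. The output of a finite radius rule has concentrated statistics, so its entropy is at most $o(n)$ plus the logarithm of the expected number of configurations with those statistics.
\end{proof}

Let $P^\theta$ be the chain with kernels $\theta K_j+1-\theta$, and $\nu^\theta$ its profile. It is obtained by cutting each edge with probability $1-\theta$ and running the given chain on each piece, so it also has non-reconstruction. Regard the $K_j$ as operators on the mean zero functions in $L^2(\mu)$. Put $N_r=\|\sum_wK_wK_w^*\|$, where $K_w$ runs over the products along paths of length $r$ from $\rho$. This sequence is submultiplicative. The next lemma is the Kesten--Stigum bound~\cite{KS}.

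\begin{lemma}\label{l:KS}
$\varrho:=\lim N_r^{1/r}\le1$.
\end{lemma}

\begin{proof}
Take a unit vector $f$ attaining $N_r$, and let $Y=\sum_{|v|=r}\E[f(\sigma_\rho)\mid\sigma_v]$. Then $\E[f(\sigma_\rho)Y]=N_r$. Revealing the spins one at a time, generation by generation, gives $\E Y^2\le\sum_sN_sN_{r-s}^2$. If $\varrho>1$, choose $\varrho'\in(\sqrt\varrho,\varrho)$. For infinitely many $r$ we have $N_{r-s}\le\varrho'^{-s}N_r$ for all $s\le r$. Then $\E Y^2=O(N_r^2)$, which gives reconstruction.
\end{proof}

\begin{lemma}\label{l:rigid}
Fix $\theta<1$. Suppose that $P\in\mathcal L$ is sufficiently close to $P^\theta$, and is a Gibbs measure for an invariant nearest neighbour interaction sufficiently close to that of $P^\theta$. Then $P=P_\nu$, where $\nu$ is its profile.
\end{lemma}

\begin{proof}
Let $m_v$ and $m_e$ be the vertex and edge marginals given the tail, and $f_v=m_v-\nu_0$. The marginals are bounded away from zero, and $\E f_v=0$. Conditioning on the outside of a large ball instead of the tail can only increase $\E|f_v|^2$. The resulting quantity is continuous in $P$ and the interaction, and is small for $P^\theta$. So we may assume that $\E|f_v|^2$ is as small as we like.

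Given the tail, $P$ is a Markov chain with a boundary law~\cite[Ch.~12]{Georgii}. That is, if $\psi_0,\psi_j$ are the weights of the interaction, there are positive functions $b_{v,j}$ with
\[
m_v\propto\psi_0\prod_jb_{v,j},\qquad m_{uv}(x,y)\propto\psi_j(x,y)\frac{m_u(x)m_v(y)}{b_{u,j}(x)b_{v,j}(y)}
\]
for an edge $uv$ of colour $j$. Let $J(p,q)=\langle p-q,\ln p-\ln q\rangle$, and let $e_j$ be the edges at $\rho$. Substituting, and noting that deterministic terms have mean zero, we get
\begin{equation}\label{e:J}
\E\Big[\tfrac12\textstyle\sum_jJ(m_{e_j},\nu_j)-(k-1)J(m_\rho,\nu_0)\Big]=0 .
\end{equation}
Let $W_j(g,g')$ be the minimum of $J(\cdot,\nu_j)$ over couplings of $\nu_0+g$ and $\nu_0+g'$. It is smooth near $0$, and is $O(|g|^2+|g'|^2)$ on the range that we use. Put
\[
\mathcal E(g)=\sum_{uv}W_{j(uv)}(g_u,g_v)-(k-1)\sum_vJ(\nu_0+g_v,\nu_0).
\]
By (\ref{e:J}), the mean of $\mathcal E(f)$ per vertex is at most $0$.

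We claim that $\mathcal E(g)\ge c\sum_v|g_v|^2$ for finitely supported $g$, with $c>0$ uniform for $\nu$ near $\nu^\theta$. Indeed $\mathcal E(g)=J(Q,P_\nu)$, where $Q$ is the chain with the optimal edge marginals on a large rooted subtree. The chain rule and Pinsker's inequality bound this below by a multiple of $\|g-Ag\|^2$, where $A$ passes the value at each vertex to its children through the transition matrices. For $\nu=\nu^\theta$ we have $\|A^r\|^2\le\theta^{2r}N_r$ in the $L^2(\mu)$ norm on densities. By Lemma~\ref{l:KS} this is less than $1/2$ for some $r$, and remains so for nearby $\nu$. Hence $I-A$ has a uniformly bounded inverse, which proves the claim.

To transfer the claim to $f$, fix a small $\eps$ and a large $R$. Let $V_r$ be the set of vertices within distance $r$ of $\{|f_v|>\eps\}$. For some $1\le r\le R$ the two layers at the boundary of $V=V_r$ carry at most a fraction $2/R$ of $\E|f|^2$. Replacing $\mathcal E(f)$ by $\mathcal E(f1_V)+\mathcal E(f1_{V^c})$ then costs $O(\E|f|^2/R)$. The density $\alpha$ of $V$ is $O_{\eps,R}(\E|f|^2)$.

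On $V^c$ replace $\mathcal E$ by its quadratic part, at a cost $O(\eps\E|f|^2)$. The mean zero functions of i.i.d.\ labels form a subrepresentation of a multiple of the regular representation (see~\cite{LN}). So an invariant finite range quadratic inequality that holds for finitely supported fields also holds, per vertex, for mean zero fields in $\mathcal L$. The mean of $f1_{V^c}$ has squared norm at most $\alpha\E|f|^2$, so centring it costs $o(\E|f|^2)$ as $\alpha\to0$.

On $V$ we use sparsity. For the indicator of a set in $\mathcal L$ of small density, the inequality $F\ge0$ says that its average internal degree is at most $2+o(1)$. Apply this to the union of the bi-infinite paths in $V$. Deleting the edges of this union at its branch points removes $o(\alpha)$ edges per vertex, and leaves components of $V$ with at most two ends. Deleting each edge of $V$ independently with a small probability then makes all components finite. We apply the claim to each component, at a total cost $o(\alpha)$.

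Altogether $0\ge(c-O(\eps+1/R)-o(1))\E|f|^2$. So $f=0$, and (\ref{e:J}) gives $m_{e_j}=\nu_j$. Hence $P=P_\nu$.
\end{proof}

To prove Theorem~\ref{t:factor}, let
\[
\kappa(\theta)=\min_{(P,h)\in\mathcal K}\big\{F(\nu)-h+\|\nu-\nu^\theta\|^2\big\}.
\]
This function is continuous and $\kappa(0)=0$. By Lemma~\ref{l:count}, $\kappa(\theta)=0$ implies $P^\theta\in\mathcal L$. Suppose that $\kappa(\theta_0)=0$ with $\theta_0<1$. Let $(P,h)$ be a minimizer for some $\theta$ near $\theta_0$. By compactness, $P$ is close to $P^{\theta_0}$.

The differential of $-F$ at $\nu$ is the interaction of $P_\nu$. Add to it the differential of $-\|\nu-\nu^\theta\|^2$, and let $q$ be the single-site conditional law for the resulting interaction. Using fresh labels, choose a set of small density $s$ whose points are more than $2R$ apart, and resample their spins from $q$. This operation preserves finite radius rules. By subadditivity of entropy it lowers the objective by at least
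\[
s\,\E\,{\rm KL}\big(P(\sigma_\rho\in\cdot\mid\sigma_v,\ 0<|v|\le R)\,\big\|\,q\big)-O(s^2),
\]
and this passes to limits in $\mathcal K$. So the divergence vanishes for every $R$, and $P$ is a Gibbs measure. By Lemma~\ref{l:rigid}, $P=P_\nu$.

The added interaction therefore has no effect on single-site conditional laws, so it gives every configuration on $G_n$ the same energy. Comparing the profiles $\nu$ and $\nu^\theta$ shows that $\nu=\nu^\theta$. It follows that $|\kappa(\theta)-\kappa(\theta')|\le\|\nu^\theta-\nu^{\theta'}\|^2$ near $\theta_0$, so $\kappa$ is constant there. Hence $\kappa\equiv0$ on $[0,1]$, which proves the theorem. \hfill$\Box$

\section{Proof of Theorem~\ref{t:main}: the lower bound}

Fix $\gamma\in(0,1)$, an integer $D>2/(1-\gamma)$, and then a small $\eps>0$. Put
\[
L=\ln k,\quad a=L+\ln L+\gamma,\quad\eta=L^{-3},\quad T=L^{30},\quad\Delta=\sqrt\eps\,L .
\]
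Implied constants may depend on $D$, and $\Pi$ denotes a power of $L$ that may change from line to line. The \emph{mass} of a set of vertices is $k$ times its density. Choose a smooth $a(\cdot):[0,T]\to[L/2,a]$ with derivative $O(L/T)$, equal to $L/2$ on the outer fifths and to $a$ on the middle fifth. Let $\gamma(t)=a(t)-L-\ln a(t)$, so that $\gamma(t)\le\gamma$.

\subsubsection*{A chain of histories}

A spin is $\emptyset$ with probability $1-T/k$. Otherwise it has a death time $d$, uniform on $[0,T]$, and a birth time $b=d-s$, where $s\in[0,L^2]$ has density proportional to $e^{-s/a(d)}$. It is \emph{alive} during $[b,d]$. It also has $D+3$ \emph{ports}, placed on uniformly random distinct colours: a parent port, a partner port, a successor port and $D$ child ports. Away from the ends of $[0,T]$, births have rate $1+O(L^3/T)$ in units of mass, and the mass alive at time $t$ is $a(t)+o(1)$.

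A spin shows on each edge a \emph{state} $\xi$. This is either $\emptyset$, or $(b,d)$ together with the name of the port on that edge, if there is one. A state $(b,d)$ without a port is called plain. Let $m$ be the law of the state.

Let $f_1(u)=f(u/\eta)/\eta$, where $f(u)=30u^2(1-u)^2$ on $[0,1]$, and let $f_2(u)=f_1(u-2\eta)$. Let $h_0$ be their differential entropy. Define the symmetric \emph{link kernel} $A$ by
\[
A(\xi,\xi')=(1-\eta)k^2\times\begin{cases}f_1(b-d')&\text{$\xi$ a partner port, $\xi'$ a successor port,}\\ f_2(b-d')/D&\text{$\xi$ a parent port, $\xi'$ a child port,}\end{cases}
\]
and $A=0$ for other types of pairs. Put $r(\xi)=\int A(\xi,\cdot)\,dm\le1-\eta/2$ and $\bar r=\int r\,dm$. Away from the ends, $r$ is within $O(L^3/T)$ of a constant $r_0$. This is $(1-\eta)/D$ on child ports and $1-\eta$ on the other ports. Off ports, $r=r_0=0$.

Let $F_1$ be the distribution function of $f_1$. For plain states let $V=F_1(d-b')F_1(d'-b)$, a smoothed indicator that the lives overlap, and let $V=0$ otherwise. On states without ports, including $\emptyset$, let $\tilde V$ be $V$ centred in both variables under $m$ conditioned on these states. Let $\tilde V=0$ if either state has a port. Every edge carries the kernel
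\[
K=A+\frac{(1-r)\otimes(1-r)}{1-\bar r}-(1-\eta)\tilde V .
\]
It is symmetric, has mean one in each variable, and is at least $\eta^2/4$. For $\xi$ without a port, $\int|K(\xi,\cdot)-1|\,dm\le\Pi/k$, and for $\xi=\emptyset$ the bound is $\Pi/k^2$.

Thus neighbours are rarely alive together. Typically the parent of a vertex dies and leaves it with one living neighbour, its partner. Almost at once the partner dies, and the vertex is born in its place. This prompt timing is what removes the entropy of the order of the swaps.

A \emph{discretization} is obtained by dividing the range of $(b,d)$ into small cells and averaging $K$ over them. We will show that fine discretizations have non-reconstruction.

\subsubsection*{Revealing the past}

The \emph{observation at time $t$} consists of the spins of all vertices with $d<t$, which are called revealed, and all spins beyond distance $R$, in the limit $R\to\infty$. The posteriors converge by backward martingale convergence and satisfy the usual tree recursion.

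Let $p$ be the posterior law of the state that a vertex shows on an edge, given the observation on its own side of that edge. It sends the message $z=Kp$, and $\E z\equiv1$. For a spin $x$ with states $\xi_1,\dots,\xi_k$, the likelihood is $\Lambda(x)=\prod_jz_j(\xi_j)$. Let $Z$ be the integral of $\Lambda$ against the prior over the unrevealed spins, including $\emptyset$. In Lemmas~\ref{l:peel} and~\ref{l:shift}, $\E$ refers to independent messages with their unconditional law, and $\E_x[\,\cdot\,]=\E[\Lambda(x)\,\cdot\,]$. For an unrevealed vertex,
\begin{equation}\label{e:port}
p(\text{ports})\le\Pi/k .
\end{equation}
Indeed, the port can be moved to any of at least $k-D-3$ free colours, and each move multiplies the likelihood by at least $\eta^2/8$.

Put $q_t(u)=k\,\E[p(\text{alive at }u)^2]$. It increases with $t$ and is at most the mass alive at $u$. Let $\chi(b,d)$ be the $\chi^2$-divergence of the observed branches given $(b,d)$, with the ports averaged out, from their law given $\emptyset$. Here we take the maximum over all $k$ branches, and over $k-1$ branches with the state on the remaining edge specified.

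\begin{lemma}\label{l:peel} For large $k$ the following hold.
\begin{enumerate}[a)]
\item If $u_0\ge t+1$ and $q_t(u)\le(1-\eps)L$ for all $u\ge u_0$, then $\chi(b,d)\le k^{1-\eps/2}$ for all $b\ge u_0$.
\item If $\sup\chi\le k^{1-\eps/2}$ when nothing is revealed, then all sufficiently fine discretizations have non-reconstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
For states with times $(b,d)$ consider $\E[z(\xi)z(\xi')/z(\emptyset)]$. Let $c_i\ge1$ bound it when $i$ of the two states have ports. Averaging over two independent placements of the ports gives
\begin{equation}\label{e:chi}
1+\chi\le c_0^k\,c_1^{2D+6}\big(1+(2D+6)(c_2-1)/k\big)^{D+3}.
\end{equation}
Since $\emptyset$ has probability at least $1/2$, the density $\ell=dp/dm$ satisfies $\E\ell^2\le2(1+\chi)$ at unrevealed states. When nothing is revealed, also $\E(\ell-1)^2\le8\sup\chi$.

For $a)$, a state born after $t+1$ has no links to revealed states. So by (\ref{e:port}) we may take $c_1=\Pi$ and $c_2=\Pi k$. For plain $\xi$ we have $|z(\xi)-z(\emptyset)|\le p(\text{overlaps }\xi)+\Pi/k$. Also $z(\emptyset)\ge1-\Pi/k$ unless the neighbour is revealed and shows a port, in which case $z(\xi)=z(\emptyset)$. A life overlapping $\xi$ is alive at $b$, or is born in $[b,b+1]$, or is born later. Hence we may take
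\[
\sqrt{k(c_0-1)}\le\sqrt{q_t(b)}+2+\Big(\frac\Pi k\sup_{b'\ge b+1}(1+\chi(b',d'))\Big)^{1/2}.
\]
Now $a)$ follows from (\ref{e:chi}) by downward induction on $b$ in unit steps.

For $b)$, Minkowski's inequality lets us take $c_i=1+\Pi k^{i-2}\sup\chi$. So one step of the recursion takes $\sup\chi$ to at most $\exp(\Pi\sup\chi/k)-1$. This forces $\chi=0$. By Dini's theorem, $\sup\chi\le1$ for some finite $R$. For a fine discretization the same quantity is at most $2$. The recursive bound used only the lower bound on $K$ and the bound on $\int|K-1|\,dm$. It therefore holds for the discretization and drives $\sup\chi$ to zero.
\end{proof}

Let $P(x)$ be the prior density of the spin. If the root is unrevealed, its posterior density is $\pi_t(x)=P(x)\Lambda(x)/Z$. Let $\E_t$ be the average of $\E_x$ over the prior conditioned on $d=t$. Then $\E_t\ln\pi_t(x)$ measures how well the next death can be predicted. We estimate it in two ways. Put $c_k=2h_0+\ln D+(D-1)L$.

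\begin{lemma}\label{l:shift}
If $t\in[T/10,9T/10]$ and $\chi(b,d)\le k^{1-\eps/2}$ for all $b\ge t+L$, then
\[
\E_t\ln\pi_t(x)\le\gamma(t)+1/D-c_k+o(1).
\]
\end{lemma}

\begin{proof}
Let $\partial$ differentiate under a common translation of $b$ and $d$, and put $\dot Z=\int_{d\ge t}P\,\partial\Lambda$. We evaluate $k\E[\dot Z\ln Z]$ twice.

\emph{At the vertex.} Integrating by parts gives $-\E_t\ln Z$, a boundary term at $d=T$, and a term containing $\partial\ln P=O(L/T)$. The last two are $o(1)$, as follows. For every $x$,
\[
-O(\ln L)\le\E_x\ln(\Lambda(\emptyset)/2)\le\E_x\ln Z\le\E_x\ln\Lambda(x)=O(L^2),
\]
where the last bound comes from revealing the neighbours' states. So the spins born before $t+L$ contribute $O(L^5/T)$. Under $\E_\emptyset$, $\ln\Lambda(\emptyset)$ is a sum of $k$ independent terms, bounded by $\Pi$ and of absolute mean at most $\Pi/k^2$. Also $Z/\Lambda(\emptyset)=1-T/k+Y$ with $Y\ge0$ and $\E_\emptyset Y\le T/k$. Thus $\E_\emptyset\ln^2Z\le\Pi/k$. By Cauchy--Schwarz, the spins born after $t+L$ contribute at most $\Pi k^{-\eps/4}$.

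\emph{At the edges.} For each colour write $Z=Z_j\langle p,z_j\rangle$, where $Z_j$ and $p$ are the normalizer and the posterior without branch $j$. Since $\E\,\partial z_j=0$, the term $\ln Z_j$ drops out. Weighting by $Z_j$ gives $p$ its unconditional law, restricted to an unrevealed root. Hence, with $p'$ an independent copy,
\[
k\E[\dot Z\ln Z]=k^2\,\E\big[\langle p,\partial_1K\,p'\rangle\ln\langle p,Kp'\rangle;\ p\text{ unrevealed}\big].
\]
Let $K^\circ=A-(1-\eta)V$. The difference $\partial_1(K-K^\circ)$ is at most $\Pi$ when the first state has a port, at most $\Pi/k$ when it is plain, and zero when it is $\emptyset$. These bounds have $m$-integral at most $\Pi/k^2$. Given $p$, the logarithm has absolute mean at most $\Pi/k$, by (\ref{e:port}). So we may replace $\partial_1K$ by $\partial_1K^\circ$.

Now $K^\circ$ is translation invariant, so $\partial_1K^\circ=-\partial_2K^\circ$ is antisymmetric. The contribution of unrevealed $p'$ therefore vanishes. With $z=Kp$ and $z^\circ=K^\circ p$, what remains is
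\[
-k^2\int_{d<t}\E\big[\partial z^\circ(\xi)\ln z(\xi);\ p\text{ unrevealed}\big]\,m(d\xi).
\]
The integrand vanishes for $d<t-2L^2$, and over the remaining range $k^2\int\E|\partial z^\circ|\,dm=O(L^7)$. So we may replace $z$ by $1-r_0+z^\circ$, at a cost $O(L^{16}/T)$. Put $\psi(z)=z\ln z-z+1$ and integrate by parts once more. The term containing $\partial\ln P$ is again $o(1)$, and we obtain
\begin{equation}\label{e:shift}
\E_t\ln Z=\sum_j\E\big[\psi(1-r_0+z_j^\circ)-\psi(1-r_0);\ j\text{ unrevealed}\big]+o(1).
\end{equation}
Here the functions are evaluated at the states of a spin drawn with $d=t$.

In (\ref{e:shift}) we may restore $z_j$ in place of $1-r_0+z_j^\circ$. The error is $o(1)$ on each port, and $\Pi/k^2$ on each other edge because $\psi'(1)=0$. Since $\E_t\ln\Lambda=\sum_j\E\psi(z_j)$, subtraction gives
\[
\E_t\ln(\Lambda/Z)=\sum_j\E[\psi(z_j);\ j\text{ revealed}]+\sum_{\rm ports}\psi(1-r_0)+o(1).
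\]
The right side no longer involves unknown messages. Up to $o(1)$, the plain edges give the mean lifetime $a(t)$, and the parent and partner ports give $4L-2h_0-\ln D-2$. The last sum is at most $3+1/D$. Finally add $\E_t\ln P=-(D+4)L-\ln a(t)-1+o(1)$.
\end{proof}

\begin{lemma}\label{l:predict}
Suppose that $q_{t^*-\Delta}(t^*)>(1-\eps)L$. Then the average of $\E_t\ln\pi_t(x)$ over the window $t\in[t^*-\Delta,t^*]$ is at least
\[
1-c_k-O(\eps^{1/4})(1+|\gamma(t^*)|)-o(1).
\]
\end{lemma}

\begin{proof}
The hypothesis forces $t^*\in[T/6,5T/6]$. We now work under the law of the chain. Let $g_t$ be a positive function on the spins with $d=t$, determined by the observation at time $t$ when the root is unrevealed. From $\ln y\ge1-1/y$,
\begin{equation}\label{e:gibbs}
\E_t\ln\pi_t\ge\E_t\ln g_t+1-k\,\E\Big[\int g_t;\ \rho\text{ unrevealed}\Big].
\end{equation}
We take $g_t=g_t^\circ+P/L$, with $g_t^\circ$ as follows.

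A vertex \emph{points at} a neighbour if it has a port on their edge. Call an unrevealed vertex \emph{active} if two revealed vertices point at it. Call it \emph{pending} if exactly one does, through a child port, and that vertex died in $[t-3\eta,t]$. The active and the living vertices differ by a set of mass $O(\eta L)$. We let $g_t^\circ=0$ unless the root is active, with a compatible parent and partner pointing at it, and has a unique pending neighbour $w$ with no other active neighbour. In that case $g_t^\circ$ places the parent and partner ports accordingly and the successor port towards $w$. It is the product of three factors.

The first factor is the hazard rate of $s_2-s_1$, for independent $s_i$ with densities $f_i$. It is evaluated at the time since $w$ became pending, and is set to zero once its integral reaches $2\ln L$. The second is the probability density in $b$ proportional to $f_1(b-d_1)f_2(b-d_2)$, where $d_1,d_2$ are the death times of the root's partner and parent.

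The third factor is a law for the child ports. \emph{Flag} a vertex if, given the observation at time $t^*-\Delta$, it is more likely than not to be alive at $t^*$. Let $\mathcal C$ be the set of the root's other unrevealed neighbours that have exactly one active neighbour besides the root. Let $\mathcal C^*$ consist of the flagged members of $\mathcal C$ that have had at least two active neighbours throughout $[t^*-\Delta,t]$. With probability $1-\sqrt\eps$ select $\mathcal C^*$, truncated to $D$ members if necessary. Otherwise select a uniform subset of $\mathcal C$ with at most $D$ members. Place the child ports uniformly, subject to pointing at all the selected vertices.

We first show that the last term of (\ref{e:gibbs}) has average at most $1+o(1)$. A vertex with both its parent and partner links is pending until its partner dies, so it contributes integrated hazard of mean at most $1$. Such vertices arise at rate $1+o(1)$. Those with only the parent link arise at rate $O(\eta)$ and contribute at most $2\ln L$ each. Those made pending by an unlinked child port arise at rate $O(1)$, and have just one active neighbour with probability $O(k^{-1/3})$.

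Now condition the root to die at a uniform time in the window. Except with probability $O(L^{-2})$, the following all hold. Its parent, partner and successor links are present and are identified correctly, the hazard is not cut off, and $\mathcal C$ contains all its linked children. This is because a vertex about to be born has an unlinked active neighbour with probability $O(\eta L)$. On the exceptional event $\ln g_t\ge-O(L)$, which costs $o(1)$. The mean logarithm of a hazard rate is one minus the entropy. So by the chain rule the first two factors contribute $1-2h_0+o(1)$.

The hypothesis implies that the wrongly flagged or unflagged vertices have mass at most $4\eps L$. A vertex belongs to $\mathcal C^*$ for at most one death in the window. A vertex born in the window is alive at $t^*$ with probability $1-O(\sqrt\eps)$. With probability $1-o(1)$ it has at least two active neighbours from the start of the window until its parent dies. Indeed, its parent and partner cover the last $\sqrt L$ units of time, and at earlier times it has a binomial number of active neighbours with mean at least of order $\sqrt L$. A vertex already alive at the start of the window has, with probability $1-o(1)$, no active neighbour then.

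The deaths in the window have mass $\Delta$. It follows that $\mathcal C^*$ is exactly the set of linked children with probability $1-O(\sqrt\eps)-o(1)$. Also $\E|\mathcal C|=O(1+e^{-\gamma(t^*)})$. Here the neighbours with spin $\emptyset$ contribute $O(ka(t)e^{-a(t)})$. The others contribute $O(1)$, since one born at time $t+u$ has on average at least a constant times $\min(u,L)$ active neighbours.

By Cauchy--Schwarz, the mean log probability of selecting the right set is at least $-O(\eps^{1/4})(1+|\gamma(t^*)|)$. If that set has $j$ members, the true placement then has probability at least $D^{-j}k^{-(D-j)}$. Since $\E j=1-O(\eta)$, the lemma follows from (\ref{e:gibbs}).
\end{proof}

We can now prove the lower bound. Suppose that the set of $u$ with $q_{u-\Delta}(u)>(1-\eps)L$ is nonempty, and choose $t^*$ in it within distance $1$ of its supremum. For $t\in[t^*-\Delta,t^*]$ and $u\ge t^*+\Delta$ we have $q_t(u)\le q_{u-\Delta}(u)\le(1-\eps)L$. By Lemma~\ref{l:peel}$a)$, Lemma~\ref{l:shift} applies throughout the window. Comparing it with Lemma~\ref{l:predict},
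\[
\gamma(t^*)+1/D\ge1-O(\eps^{1/4})(1+|\gamma(t^*)|)-o(1).
\]
For small $\eps$ this contradicts $\gamma(t^*)\le\gamma$. So the set is empty, and by both parts of Lemma~\ref{l:peel} a fine discretization has non-reconstruction.

The vertices alive at $T/2$ have mass $a+o(1)$. Those with a living neighbour have mass $O(\eta L^2)$, and we delete them. Theorem~\ref{t:factor} now gives a factor independent set of density $(a-o(1))/k$ on the coloured tree.

A graphing of maximum degree $k-1$ without odd cycles has a measurable proper edge colouring with $k$ colours~\cite{CLP}. So the $(k-1)$-regular tree has such a colouring as a factor, and each vertex can simulate the branch of its missing colour. Thus $\alpha_{\rm loc}(k-1)\ge(a-o(1))/k$. Letting $\gamma\uparrow1$ proves the lower bound. \hfill$\Box$

\section{Proof of Theorem~\ref{t:main}: the upper bound}

Let $k'=k-k^{2/3}$, and from now on let $L=\ln k'$. The \emph{mass} of a factor set is $|A|=\kappa\,\p(\rho\in A)$, where $\kappa=k'\,\p({\rm Poisson}(k')\le k)$. To explain this, take the random graph with $k'N$ vertices and edge probability $1/N$. Delete the vertices of degree above $k$, and attach auxiliary trees to bring all degrees to $k$. A finite radius approximation of $A$ then selects about $|A|N$ of the original vertices.

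Fix $\gamma\in(1,2]$ and put $\iota=k^{-2}$. Let $X$ be a factor independent set whose mass $a$ is within $\iota$ of the supremum. It suffices to derive a contradiction, for large $k$, from
\begin{equation}\label{e:assume}
a-\ln a\ge L+\gamma .
\end{equation}
Put $\eps=(\gamma-1)/10$. Let $\beta$ be a large constant depending only on $\gamma$, and let
\[
\delta=\exp(-\ln^4\beta),\qquad\phi(x)=x\ln(e/x),\qquad g(x)=x^2/2+2\phi(x)-x .
\]

\subsubsection*{Counting sequences of swaps}

Call a matching between $B$ and $R$ \emph{triangular} if its pairs fall into ordered classes, with no matched vertex of $B$ adjacent to a matched vertex of $R$ from a later class.

\begin{lemma}\label{l:tri}
Let $B,R$ have $mN$ vertices each, where $m\le3\beta$, and join pairs independently with probability $1/N$. For large $N$, a triangular perfect matching with classes of size at most $\delta N$ exists with probability at most $\exp(-N(g(m)-\eps\beta))$.
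\end{lemma}

\begin{proof}
The expected number of perfect matchings is $e^{-N\phi(m)+o(N)}$. Given one, the other edges form a random digraph on the $n=mN$ pairs.

We first bound the probability that it is acyclic (precise asymptotics are in~\cite{RRW}). List the $c_0$ sinks in a fixed order, and process the list from the start. After processing the $i$th vertex, append in the fixed order the $c_i$ unlisted vertices whose out-neighbours have now all been processed. Each of them has an arc to the $i$th vertex, and no arc points forward in the list. So the probability is at most
\[
\sum_{c_0+\dots+c_n=n}\frac{n!}{\prod c_i!}N^{c_0-n}(1-1/N)^{\binom n2}=(1+m)^ne^{-Nm^2/2+o(N)} .
\]
Together with the count of matchings, this is at most $\exp(-N(g(m)-2))$.

In general, take a spanning tree of each strong component, ignoring directions. Let $c$ be the number of other arcs inside components. Removing them leaves an acyclic digraph. Put $\zeta=\beta/\ln^2\beta$. The case $c\le\zeta N$ multiplies our bound by at most $\sum_{c\le\zeta N}\binom{n^2}c(N-1)^{-c}=e^{O(N\zeta\ln\beta)}$.

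If $c>\zeta N$, merge consecutive classes into $O(\beta)$ classes of size at most $N$. Take a union bound over these classes, the spanning forest, and $\zeta N$ further arcs inside its trees. The trees have size at most $\delta N$, so the bound is
\[
O(\beta)^n\,e^{-N(m^2-m)/2}\,(1+2m)^n\,(3e\beta\delta/\zeta)^{\zeta N}.
\]
This is smaller than the previous bound, because $\zeta\ln(1/\delta)=\beta\ln^2\beta$.
\end{proof}

\subsubsection*{Families and their scores}

Give each vertex an additional uniform variable $\tau_v$. A \emph{$t$-family} $F=(S_1,\dots,S_n)$ is obtained by running $X$ on $n$ labellings that agree with the original labels wherever $\tau_v>t$. Each label must be uniform and independent of $\tau_v$, and the data at different vertices must be i.i.d. A $t$-family is also a $t'$-family for $t'>t$.

Let $\mathcal Y_t$ be generated by all the $\tau_v$ and the labels with $\tau_v>t$. Every $S_i$ contains $\rho$ with the same conditional probability $p_t$ given $\mathcal Y_t$. A \emph{star at $t$} has labellings that are conditionally independent given $\mathcal Y_t$. Put
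\[
z(t)=\kappa\E[p_t(1-p_t)],\qquad\nu_F(t)=\kappa\E[p_t;\ \rho\notin S_1\cup\dots\cup S_n].
\]
Approximation by finite radius rules shows that both are continuous. Also $z$ is nondecreasing and $z(0)=0$.

To \emph{append $F$ to $\G$ at $t$} is to follow the $t$-family $\G$ by a copy of the $t$-family $F$ that is conditionally independent of it given $\mathcal Y_t$. Each set $S$ of the copy has mass $\nu_\G(t)$ outside the union of $\G$, and $|S\setminus S'|=z(t)$ for every $S'$ in $\G$. In particular $|S\setminus S'|\le2z(t)$ within any $t$-family. All our families will have at most $k^{0.01}$ sets.

Let $U_i=S_1\cup\dots\cup S_i$. The points of $B_i=S_i\setminus U_{i-1}$ are \emph{born} at step $i$. Put $u(F)=|U_n|-a$ and $w(F)=a-|\bigcap S_i|$. For $T\subset[n]$ let $\mu_T$ be the mass of the \emph{atom} of points that lie in exactly the sets indexed by $T$.

A step $i\ge2$ may carry a \emph{mark}. This consists of a union of atoms $R_i\subset U_{i-1}\setminus S_i$, a number $y_i\le3\beta$ bounding $|B_i|$ and $|R_i|$, and a triangular factor matching between $B_i$ and $R_i$ with classes of mass at most $\delta/2$. If the matching covers mass $m_i$ of $B_i$, the \emph{value} of the mark is $g(y_i)-2\eps\beta-\beta^2(y_i-m_i)$. At unmarked steps $R_i=\emptyset$.

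For $x\in B_i$ let $r(x)$ be the mass of the points of $U_{i-1}\setminus(S_i\cup R_i)$ that share some set of $F$ with $x$. For $w(F)\le b\le a$ define
\begin{align*}
\Ent_b(F)&=\sum_{T\ne\emptyset,[n]}\phi(\mu_T)+\phi(b-w)-\phi(b),\\
\Psi_{M,b}(F)&=(\gamma+\ln b)u-\tfrac12\sum_{i\ge2}|B_i|^2+\int\min(r,M)+\sum_{\rm marks}\text{value}-\Ent_b(F),
\end{align*}
where the integral is with respect to mass. We call $\Psi$ the \emph{score}.

\begin{lemma}\label{l:score} We have $a\le2L$, and the following hold.
\begin{enumerate}[a)]
\item $\Psi_{\infty,a}(F)\le L^2/2+2$.
\item Adding a set to a family decreases $u-w$ by at most $\iota$.
\item If $\max(1,w^2)\le b\le b'\le a$ then $\Psi_{M,b'}\ge\Psi_{M,b}+(u-w)\ln(b'/b)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Transfer $F$ to the random graph. The atoms can be chosen in at most $\exp N(L|U_n|+\sum_{T\neq\emptyset}\phi(\mu_T))$ ways. A point born at step $i$ has no edge to $S_i$ or to the points counted by $r$. This has probability at most $\exp(-N[\sum_i|B_i|(a-|B_i|/2)+\int r])$.

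The pairs in the sets $B_i\times R_i$ are distinct from these pairs and from each other. By Lemma~\ref{l:tri} and a union bound over the matched subsets, a mark has probability at most $\exp(-N\cdot\text{value})$. A fraction $O(k^{-1/3})$ of each matching is lost to the auxiliary trees, which changes the total value by $o(1)$.

The structure exists with high probability, so the total exponent is nonnegative. For $n=1$ this gives $a\le2L$. In general, with (\ref{e:assume}), it gives $\Psi_{\infty,a}\le La-a^2/2+\phi(a)+o(1)$, and $a)$ follows.

Part $b)$ is Hajnal's argument~\cite{Hajnal}. If $H,U$ are the intersection and union of the family and $S$ is the new set, then $(S\cap U)\cup H$ is a factor independent set. Hence $|H\setminus S|\le|S\setminus U|+\iota$. Part $c)$ follows from $w\ln b-w^2/b\le\phi(b-w)-\phi(b)\le w\ln b$.
\end{proof}

\begin{lemma}\label{l:append}
Let $\G$ have intersection $H$ and union $U$. Suppose that $1\le b\le e^\ell$, and that the extended families below satisfy $w\le b$ and $u+w\le e^\ell$.
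\begin{enumerate}[a)]
\item Add a set $S$, and put $B=S\setminus U$ and $R=H\setminus S$. For any union $C$ of atoms of $\G$ with $H\subset C\subset U$, $\Ent_b$ increases by at most
\[
\phi(|B|)+\phi(|R|)+|R|\ln b+\ell\,(|S\triangle C|-|B|-|R|)+2 .
\]
This is at most $2\ell|S\setminus C|+4$ when $C$ is a set of $\G$.
\item Append $F$ at $t$, where $\nu_\G(t)=y\ge M+\gamma+3\ell+\beta^2$. If $M'\ge u(F)$, the result can be marked so that $\Psi_{M',b}$ increases by at least
\[
\Psi_{M,b}(F)-y^2/2-2\ell z(t)-5 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
To compute $\Ent_b$, remove mass $a-b$ from the common intersection. All sets then have mass $b$, and $\Ent_b=\sum_{T\neq\emptyset}\phi(\mu_T)-\phi(b)$. The increase caused by splitting atoms is a conditional entropy, so merging atoms beforehand gives an upper bound. Splitting mass $x$ from mass $Q$ costs at most $x\ln Q+\phi(x)$, and $\phi\le1$. Applying this to $H$, $C\setminus H$ and $U\setminus C$ proves $a)$.

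For $b)$, call a point old if it lies in $U$, and new otherwise. For $i\ge2$ split the mass born at step $i$ of $F$ into an old part $o_i$ and a new part $n_i$. Put $o=\sum o_i$. We compare the increase in each term of the score with that term for $F$.

The first set adds at most $2\ell z(t)+4$ to $\Ent_b$. The further splitting inside $S_1$ costs no more than in $F$. Outside $S_1$, an atom of $F$ with old mass $x_T$ costs at most
\[
\phi(\mu_T-x_T)+\phi(x_T)+\ell x_T\le\phi(\mu_T)+2\ell x_T+e^{-\ell}\mu_T .
\]
So $\Ent_b$ increases by at most $\Ent_b(F)+2\ell o+2\ell z(t)+5$. The linear term loses at most $(\gamma+\ell)o$. We keep the marks of $F$, deleting the pairs whose end in $B_i$ is old. This loses at most $\beta^2o$.

For old points $r$ does not decrease. For a new point $x$, $r(x)$ counts everything that it counted in $F$, and these contributions total at least $\int_F\min(r,M)-Mo$. It also counts the old points that first enter $F$ at a later step whose set contains $x$. These contributions total $\sum o_i(y-n_i)$. For each $x$ the two kinds together have mass at most $u(F)\le M'$. Finally $n_i^2/2+o_in_i\le(n_i+o_i)^2/2$, and the first set contributes $-y^2/2$. The net coefficient of $o$ is $y-M-\gamma-3\ell-\beta^2\ge0$.
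\end{proof}

\subsubsection*{Amplifying the score}

For $y\ge\beta$ put $Y=\exp(y^{0.01})$ and $b(y)=\min(a,Y^{12})$. A \emph{seed of order $y\in[\beta,a/2]$} is a $t_0$-family $F$ of at most $Y$ sets, with $\nu_F(t_0)\le y/2$ and $z(t_0)\le y^{3/2}$, of one of two types:
\begin{enumerate}[(I)]
\item $y\ge\beta^3$ and $\Psi_{y/2,b(y)}(F)\ge y^2$;
\item $F$ is a star at $t_0$ and $z(t_0)\ge y^{1.04}$.
\end{enumerate}
Seeds of type (II) arise as follows. If $\G$ has at most $n$ sets and $\nu_\G(t)\le y$, then $\kappa\E[p_t;\ p_t\le1/(2n)]\le2y$. Hence, if $n\ge\max(z(t),\beta)$,
\begin{equation}\label{e:star}
\text{the star of $n^2$ sets at $t$ has }\ \nu(t)=\kappa\E[p_t(1-p_t)^{n^2}]\le3y .
\end{equation}

\begin{lemma}\label{l:grow}
A seed of order $y$ gives a seed of order at least $y^{1.4}$.
\end{lemma}

\begin{proof}
Use the score with $M'=Y^2/2$ and $b=b(y)$, and take $\ell=12\ln Y$. Start from $\G=F$ and $t=t_0$. Increase $t$ until $\nu_\G(t)=y$, which is possible since $\nu_\G(1)>a/2$. Append at $t$ a block of at most $2Y$ sets, described below. Do this $\lceil Y^4\rceil$ times. Throughout, $u$, $w$ and the number of sets are at most $Y^6$. If $z(t)$ ever reaches $y^{3/2}$ we stop, and (\ref{e:star}) gives a seed of type (II) and order $y^{1.4}$. Otherwise we claim that each block raises the score by at least $y^2/4$.

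For type (I) the block is $F$, and the claim is Lemma~\ref{l:append}$b)$.

For type (II), let $F$ have $n_0$ sets, and consider appending a star at $t_0$ with $n_0+1$ sets. Let $\nu_i$ be the mass born at its step $i+1$. Then $\nu_0=y$ and $\nu_{n_0}\le y/2$. By exchangeability, the new points making their second appearance at step $i+1$ have mass $i(\nu_{i-1}-\nu_i)$. Some dyadic range of $i$ carries at least $y/(2\ell)$ of the decrease of $\nu_i$. So for some $n\le n_0+1$, the new points lying in two or more of the first $n$ sets have mass at least $ny/(4\ell)$. These $n$ sets form the block.

A new point born in $S_i$ and seen again in $S_j$ has $r\ge z(t_0)-y\ge z(t_0)/2$, from the old points of $S_j\setminus S_i$. By Lemma~\ref{l:append}$a)$ the gain is at least
\[
n\Big(\frac{y\,z(t_0)}{8\ell}-\frac{y^2}2-2\ell z(t_0)-4\Big)-2\ell z(t)\ge y^2/4 .
\]

The initial score is at least $-Yy^4$, so the final score is at least $5Y^4$. By Lemma~\ref{l:score}$b),c)$, increasing $b$ loses at most $2$. Lemma~\ref{l:score}$a)$ then shows that $Y^2\le a/2$, so $\G$ is a seed of type (I) and order $Y^2$.
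\end{proof}

The assumption $\gamma>1$ is needed to produce the first seed.

\begin{lemma}\label{l:seed}
For large $k$ there is a seed.
\end{lemma}

\begin{proof}
Put $\sigma=\delta^2$, $y^*=\sigma^{-200}$ and $b=e^\ell=\sigma^{-2000}$, so that $\ell=O(\ln^4\beta)$. Use the score $\Psi_{y^*/2,b}$. Choose $t_0$ with $z(t_0)=\beta$, and start from a single set and $t=t_0$. Increase $t$ until $\nu_\G(t)=2\beta$, and append at $t$ a star at $t_0$ with $n=\lceil\beta^{0.2}\rceil$ sets. Do this $\lceil\sigma^{-500}\rceil$ times. If $z(t)$ reaches $\beta^{1.1}$ we stop, and (\ref{e:star}) gives a seed of type (II) and order $12\beta$. Assume that it does not.

\emph{Marking a step.} The sets of a block are added one at a time. Let $S$ be the next, let $H,U$ be the current intersection and union, and put $B=S\setminus U$, $R=H\setminus S$. Switch the labels of the first set of $\G$ to those of $S$ at independent uniform times in $[0,1]$. This gives a path of outputs $S(s)$, continuous in mass. If adding $S$ and some $S(s)$ raises $u-w$ by at least $\sigma$, we add both and \emph{abort} the block. Otherwise $-\iota\le|B|-|R|\le\sigma$, and we add $S$ with the following mark.

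By near optimality, a factor set $R'\subset R$ has neighbours of mass at least $|R'|-\iota$ in $B$. For every $J$ there is a factor matching between $B$ and $R$ with no augmenting path of length at most $2J+1$~\cite{EL}. The subsets of $R$ reached from its unmatched part $R'_0$ by alternating paths grow by at least $|R'_0|-\iota$ at each of $J$ stages. So for large $J$ the matching misses at most $\sigma$ of $R$ and $2\sigma$ of $B$.

Put $B^s=B\cap S(s)$ and $R^s=R\setminus S(s)$. The neighbours of $B^s$ in $R$ lie in $R^s$. Since we did not abort, inclusion--exclusion and Lemma~\ref{l:score}$b)$ give $|R^s|\le|B^s|+\sigma+2\iota$. So the pairs that meet $R^s$ but not $B^s$ have mass at most $4\sigma$.

As $B^0=\emptyset$ and $B^1=B$, any subset of $B$ is bisected by some $B^s$. Bisect $B$ repeatedly until the pieces have mass at most $\delta/2$. Each time, put the half inside $B^s$ first and discard the pairs just described. The remaining matching is triangular and misses mass $O(\beta\sigma/\delta)$. We use it as the mark, with $y_i=|B|+\iota$. By Lemma~\ref{l:append}$a)$ and the definition of $g$, the step gains at least
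\begin{equation}\label{e:gain}
(\gamma-1)|B|-2\eps\beta-\ell\,(|S\triangle C|-|B|-|R|)-O(1),
\end{equation}
not counting the term $\int\min(r,M)$.

\emph{A completed block gains at least $1$.} Number its sets $S_1,\dots,S_n$. Now let $H,U$ refer to the family before the block, and call the points outside $U$ new. Each $S_1\cap S_i$ has new mass at least $\beta$. Taking $C$ to be an earlier set, step $1$ loses $O(\ell\beta^{1.1})$ and every other step loses $O(\ell\beta)$. Write $p=p_{t_0}$ and $\mu=\kappa\E[p^2(1-p)^2]$.

Suppose first that $\mu\ge\beta^{0.7}$. Each membership pattern in $S_1,\dots,S_4$ with two ones has mass $\mu$. One of $U^c$, $U\setminus H$ and $H$ carries a third of it, and by exchangeability the same one does for every such pattern. In each case we find new points $x$, and points $x'$ counted by $r(x)$.
\begin{itemize}
\item For $U^c$, take new $x$ and $x'$ with patterns $0110$ and $1010$.
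\item For $U\setminus H$, take new $x\in S_1\cap S_2$, and $x'\in U\setminus H$ with pattern $0110$.
\item For $H$, take new $x\in(S_2\cap S_3)\setminus S_1$, and $x'\in H$ with pattern $0011$. The points $x$ have mass $|B_2|-|B_3|\ge|R_2|-|R_3|-2\sigma\ge\mu/3-2\sigma$.
\end{itemize}
This gains at least $\beta^{1.4}/10$, which exceeds the total loss $O(\ell\beta^{1.2})$.

Suppose instead that $\mu<\beta^{0.7}$. Let $d_i=\kappa\E[p(1-p)^{i-1}]$ be the mass that first enters the block at step $i$, and let $o_i=d_i-|B_i|$ be its old part. We have $d_3+|(S_1\cap S_2)\setminus S_3|=\beta$, so $d_3\ge\beta/2-\iota$ by Lemma~\ref{l:score}$b)$. Also $d_i-d_{i+1}\le\mu$ for $i\ge3$, so $d_i\ge\beta/2-O(\beta^{0.9})$. For $i\ge4$ let $C$ consist of the points in at least two of $S_1,S_2,S_3$. Then $|S_i\triangle C|=\beta+4\mu$, and (\ref{e:gain}) is at least $2\eps\beta-3\ell o_i$.

A point counted in $o_i$ and not in $R_1$ is counted by $r(x)$ for every new $x\in S_1\cap S_i$. Since $|R_1|\le3\beta$, this gains at least $\beta(\sum_{i\ge4}o_i-3\beta)_+\ge3\ell(\sum_{i\ge4}o_i-3\beta)$. The total gain is at least $2\eps\beta(n-3)-O(\ell\beta^{1.1})\ge1$. In both cases we used at most $n\beta\le y^*/2$ of each $r(x)$.

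\emph{Conclusion.} An aborted block loses at most $\beta^3$, by Lemma~\ref{l:append}$a)$. At the end, raise $b$ to $b(y^*)=\exp(12\sigma^{-2})$. By Lemma~\ref{l:score}$b),c)$ this gains at least $1/\sigma$ for each aborted block, up to a total error of $2$. The final score is therefore at least $\sigma^{-500}-2\ge(y^*)^2$, and $\G$ is a seed of type (I) and order $y^*$.
\end{proof}

Lemmas~\ref{l:seed} and~\ref{l:grow} give seeds of arbitrarily large order, while every order is at most $a/2$. So (\ref{e:assume}) fails for large $k$. Since $\kappa=k(1-O(k^{-1/3}))$, this gives $k\alpha_{\rm loc}\le\ln k+\ln\ln k+\gamma+o(1)$ for every $\gamma>1$, and Theorem~\ref{t:main} follows. \hfill$\Box$

\end{document}
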